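\documentclass[11pt,letterpaper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\newtheorem{thm}[theorem]{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Multi Envy Free Highway Pricing with Logarithmic Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider a seller whose items lie along a line, with at most $C$ copies of each item, and single minded agents who each request an interval. The seller prices bundles, and the outcome must be \textit{multi envy free}: no agent prefers the combined bundles of some winners at their combined price. Fiat and Wingarten gave an FPTAS for revenue maximization when $C$ is constant. On inputs of length $N$ it takes time $(N/\eps)^{O(C^2)}$.

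We remove the capacity from the exponent of $N$. We give a deterministic $(1-\eps)$-approximation that runs in time $2^{C\cdot(1/\eps)^{O(1/\eps)}}N^{O(1)}$. This is a PTAS for all capacities up to $O(\log N)$. The capacities and multi envy freeness are respected exactly.

We also show that such a gain is impossible if the dependence on $1/\eps$ has to stay polynomial. Unless $\mathrm{FPT}=\mathrm{W}[1]$, there is no FPTAS for any computable capacity bound that grows with the number of agents. Under the Exponential Time Hypothesis, no scheme runs in time $f(C)(N/\eps)^{o(C^2)}$.
\end{abstract}

\section{Introduction}

In the highway problem there are $n$ items, ordered along a line, and the seller has $c_e$ copies of item $e$. There are $m$ single minded agents. Agent $i$ requests a nonempty interval $S_i$ of items and has a publicly known valuation $v_i$ for it. An \textit{allocation/pricing} $(W,p)$ consists of a set $W$ of winners and a price $0\le p_i\le v_i$ for every $i\in W$. Its revenue is $\sum_{i\in W}p_i$. It is \textit{feasible} if every item $e$ is requested by at most $c_e$ winners.

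Prices are attached to bundles and need not be sums of item prices. An agent may therefore find that her bundle can be assembled more cheaply from the bundles sold to others. Fiat and Wingarten~\cite{FW09} introduced the following notions to rule this out. We say that a set $X$ of agents \textit{covers} a set $S$ of items if $S\subseteq\bigcup_{j\in X}S_j$.

\begin{defn}
The pair $(W,p)$ is winner multi envy free if $p_i\le\sum_{j\in X}p_j$ whenever $i\in W$ and $X\subseteq W$ covers $S_i$.
\end{defn}

\begin{defn}
It is multi envy free if, in addition, $v_i\le\sum_{j\in X}p_j$ whenever $i\notin W$ and $X\subseteq W$ covers $S_i$.
\end{defn}

Let $\OPT$ be the largest revenue of a feasible multi envy free allocation/pricing. A $(1-\eps)$-approximation is a feasible multi envy free allocation/pricing with revenue at least $(1-\eps)\OPT$.

Let $C$ be an upper bound on the capacities. The approximation scheme of~\cite{FW09} sweeps along the highway and remembers the winners who use the current item, together with a $C\times C$ table of prices. Its running time is polynomial only for constant $C$. Even the names of these winners account for about $m^C$ states, so rounding the prices more coarsely does not help. We ask how far the capacities can grow while revenue can still be approximated arbitrarily well.

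\section{Our Results}

Table~\ref{tab} compares our bounds with the earlier one. Throughout, $N$ is the length of the input.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
 & Time for a $(1-\eps)$-approximation & Status\\
\hline
\cite{FW09} & $O\big(m^{2C}(m(n+1)/\eps)^{2C^2}n\big)$ & FPTAS for $C=O(1)$\\
Theorem~\ref{thm:scheme} & $2^{C\cdot(1/\eps)^{O(1/\eps)}}N^{O(1)}$ & PTAS for $C=O(\log N)$\\
\hline
Theorem~\ref{thm:hard} & $f(C)\,(N/\eps)^{O(1)}$ & impossible unless $\mathrm{FPT}=\mathrm{W}[1]$\\
Theorem~\ref{thm:hard} & $f(C)\,(N/\eps)^{o(C^2)}$ & impossible under ETH\\
\hline
\end{tabular}
\medskip
\caption{Multi envy free revenue on a highway with capacities at most $C$. ETH is the Exponential Time Hypothesis.}
\label{tab}
\end{table}

\begin{enumerate}
\item We give an approximation scheme in which the exponent of $N$ is an absolute constant and the dependence on $C$ is single exponential (Theorem~\ref{thm:scheme}). The valuations are arbitrary and the capacities need not be equal.
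\item It follows that there is a PTAS for capacities $O(\log N)$. It is enough that every request contains one item of such capacity (Corollary~\ref{cor:log}). For $C=\log m$ and fixed $\eps$, the bound of~\cite{FW09} is $(mn)^{\Theta(\log^2 m)}$.
\item We show that the exact problem is $\mathrm{W}[1]$-hard in $C$, even with polynomially bounded valuations. Under ETH the exponent $\Theta(C^2)$ of~\cite{FW09} is optimal among schemes that are polynomial in $N/\eps$ for each fixed $C$ (Theorem~\ref{thm:hard}).
\end{enumerate}

Our scheme is not fully polynomial, and the third result shows that under these assumptions it cannot be. The lower bounds use a small $\eps$. They do not address the best dependence on $C$ for a fixed $\eps$.

\section{Related Work}

Guruswami et al.~\cite{Gur05} gave an $O(\log m+\log n)$-approximation for envy free item pricing with single minded agents and unlimited supply. Cheung and Swamy~\cite{CS08} handled limited supply by using, as prices, dual solutions of the welfare linear program with reduced capacities. We borrow this device in Lemma~\ref{lem:dual}. Fiat and Wingarten~\cite{FW09} proved that multi envy free pricing of general bundles is APX-hard. With unlimited supply, monotone subadditive prices are also studied under the name of arbitrage free pricing, where logarithmic approximations are known~\cite{SG15,CDKT19,Wu26}.

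\medskip
\noindent{\bf The Highway Problem}

For item pricing with unlimited supply, Elbassioni et al.~\cite{ERRS09} proved strong NP-hardness and Grandoni and Rothvo\ss~\cite{GR11} gave a PTAS. For item pricing with limited supply, Grigoriev et al.~\cite{Gri06} gave an FPTAS for constant capacities, and Grandoni and Wiese~\cite{GW19} gave a PTAS for all capacities. These two algorithms may turn away agents who can afford their bundles. The envy free algorithm of~\cite{CS08} is an $O(\log C)$-approximation.

Approximation schemes for item pricing do not carry over to our problem, because multi envy free bundle prices can earn an unbounded factor more, even on a highway~\cite{FW09}. For the multi envy free highway problem itself, \cite{FW09} proves weak NP-hardness and gives the FPTAS of Table~\ref{tab}. We know of no later improvement of either result.

Our algorithm shares with~\cite{GR11,GW19} the plan of running a dynamic program over a hierarchy of subpaths, and with~\cite{GW19} the idea of passing reserved capacity down this hierarchy. We separate price scales by the shifting technique~\cite{HM85,Bak94}. To avoid guessing the winners, we guess only an order pattern and search for an occurrence of it by constraint satisfaction. Guillemot and Marx~\cite{GM14} use such a reduction to find patterns in permutations composed of few monotone sequences. Our constraints belong to the tractable class of Jeavons and Cooper~\cite{JC95}.

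\section{Notation and Definitions}

The items are $[n]=\{1,\dots,n\}$, the capacities are integers in $\{0,\dots,C\}$ with $C\ge1$, and the input valuations are positive integers. For a vector $y$ on the items we write $y(S)=\sum_{e\in S}y_e$. The \textit{load} of a set of agents at $e$ is the number of its members who request $e$. The set \textit{fits} a vector $b$ if its load at every $e$ is at most $b_e$. We put $c^{(h)}_e=\max(c_e-h,0)$. Agent $i$ is \textit{inside} an interval $I$ if $S_i\subseteq I$.

A \textit{price function} is a monotone subadditive map $P:2^{[n]}\to[0,\infty]$ with $P(\emptyset)=0$. For a set $W$ of agents define
$$d_W(S)=\min\Big\{\sum_{j\in X}v_j : X\subseteq W\text{ covers }S\Big\},\qquad R(W)=\sum_{i\in W}d_W(S_i),$$
where $\min\emptyset=\infty$. Then $d_W$ is a price function. On intervals it can be evaluated by a shortest path computation. The next facts follow directly from the definitions.

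\begin{observation}\label{obs}
If $P$ is a price function and $P(S_i)\le v_i$ for all $i\in W$, then $P\le d_W$, and the prices $P(S_i)$ are winner multi envy free on $W$. Any winner multi envy free prices on $W$ satisfy $p_i\le d_W(S_i)$. Deleting winners preserves winner multi envy freeness.
\end{observation}

The envy of losers can be removed at no cost. This is due to~\cite{FW09}. We include a proof because we use its exchange step again.

\begin{lem}\label{lem:repair}
Given a feasible set $W$, one can compute in polynomial time a feasible multi envy free allocation/pricing with revenue at least $R(W)$. Hence $\OPT$ is the maximum of $R(W)$ over feasible sets $W$.
\end{lem}
\begin{proof}
Call $i$ envious if $v_i>d_W(S_i)$. Such an agent is a loser. Take a cover $X\subseteq W$ that attains $d_W(S_i)$ and let $W'=(W\setminus X)\cup\{i\}$. This set is feasible and has a strictly larger total valuation. Observation~\ref{obs} gives $d_{W'}\ge d_W$. Moreover
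$$\sum_{j\in X}v_j=d_W(S_i)\le\sum_{j\in X}d_W(S_j)\le\sum_{j\in X}v_j ,$$
so equality holds throughout. Thus $R(W')\ge R(W)$, and $v_j=d_W(S_j)$ for all $j\in X$.

Repeat this exchange while an envious agent exists. Since $d_W$ never decreases, an agent who has been removed never becomes envious. So there are at most $m$ exchanges. For the final set, the prices $d_W(S_i)$ are multi envy free. \qed
\end{proof}

\section{Approximation Scheme for Highway Revenue, Logarithmic Capacities}

\begin{thm}\label{thm:scheme}
For capacities at most $C$ and $0<\eps\le1/2$, a $(1-\eps)$-approximation for the multi envy free highway problem can be computed deterministically in time $2^{C\cdot(1/\eps)^{O(1/\eps)}}N^{O(1)}$. All hidden constants are absolute.
\end{thm}

The plan is as follows. We cut the highway into nested blocks, with one level for each scale of prices, so that a block holds only $O_\eps(C)$ winners of its own scale. We describe these winners by a \textit{pattern} of $O_\eps(C)$ bits. The pattern does not name them, and it does not even match their left endpoints to their right endpoints. Still, every occurrence of the pattern guarantees the same revenue, and an occurrence can be found in polynomial time.

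We assume that $1/\eps$ is an integer, at least $20$, and prove the ratio $1-13\eps$. First round every valuation down to a power of $1+\eps$. By Lemma~\ref{lem:repair} this reduces the optimum by a factor of at most $1+\eps$. Until the last step of the proof, $v_i\ge1$ and $\OPT$ refer to the rounded instance. Number the agents in nondecreasing order of $|S_i|$, and write $j\prec i$ if $S_j\subseteq S_i$ and $j<i$.

\subsection{Free and Ordinary Agents}

Compute an optimal solution $\xi$ of the linear program
$$\max\Big\{\sum_i v_i\xi_i \;:\; \sum_{i:\,e\in S_i}\xi_i\le\eps c_e\ \text{ for all } e,\quad 0\le\xi\le1\Big\},$$
and an optimal dual solution. Let $y_e\ge0$ be the dual variable of item $e$. Call agent $i$ \textit{free} if $v_i>y(S_i)$, and \textit{ordinary} otherwise. The next lemma lets us ignore the capacity used by free agents.

\begin{lem}\label{lem:dual}
We have $\sum_e c_ey_e\le\OPT/\eps$. Furthermore, if the ordinary winners of $(W,p)$ fit $c$, then one can find in polynomial time a feasible subset of $W$ that pays at least a $1-\eps$ fraction of the revenue.
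\end{lem}
\begin{proof}
Interval matrices are totally unimodular, so the polytope
$$\mathcal Q=\Big\{\zeta\in[0,1]^m:\sum_{i:\,e\in S_i}\zeta_i\le c_e\text{ for all }e\Big\}$$
is integral. By complementary slackness, $\sum_i\xi_i\,y(S_i)=\eps\sum_ec_ey_e$, and $y(S_i)\le v_i$ whenever $\xi_i>0$. As $\xi\in\mathcal Q$, some feasible set $W_0$ within the support of $\xi$ has $\sum_{i\in W_0}y(S_i)\ge\eps\sum_ec_ey_e$. By Observation~\ref{obs} the left side is at most $R(W_0)\le\OPT$.

Complementary slackness also gives $\xi_i=1$ for every free agent, so the free agents fit $\eps c$. Hence $\mathcal Q$ contains the vector that is $1$ on free winners, $1-\eps$ on ordinary winners and $0$ elsewhere. Take a vertex of $\mathcal Q$, supported on $W$, that maximizes $\sum_{i\in W}p_i\zeta_i$. \qed
\end{proof}

\subsection{Structure of a Near Optimal Solution}

The objects $P$, $U$ and $Z_k$ of this subsection are used only in the analysis. For an interval $I$, let $\OPT(I)$ be the maximum of $R(W)$ over feasible sets of agents inside $I$. We raise the optimal prices slightly so that a cheap interval cannot contain much revenue.

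\begin{lem}\label{lem:ref}
There are a price function $P$ and a feasible set $U$ such that:
\begin{enumerate}
\item[(a)] $1\le P(S_i)\le v_i$ for all $i\in U$, and $\sum_{i\in U}P(S_i)\ge(1-2\eps)\OPT$.
\item[(b)] If $v_j>P(S_j)$, then $j\in U$. If $j\prec i$, $v_j=v_i$ and $i\in U$, then $j\in U$.
\item[(c)] Every interval $I$ satisfies $y(I)\le P(I)/\eps^2$ and $\OPT(I)\le C\,P(I)/\eps$.
\end{enumerate}
\end{lem}
\begin{proof}
Among the feasible sets that maximize $R$, choose $W$ with the largest total valuation and, subject to this, with the smallest sum of indices. Put $d=d_W$. By the exchange in Lemma~\ref{lem:repair}, $v_j>d(S_j)$ implies $j\in W$.

Suppose that $j\prec i$, $v_j=v_i$, $i\in W$ and $j\notin W$. Then $v_j\le d(S_j)\le d(S_i)\le v_i$, so all four numbers are equal. Replacing $i$ by $j$ preserves feasibility and the total valuation. By Observation~\ref{obs} it does not decrease $R$. It lowers the sum of indices, which is a contradiction. So $d$ and $W$ satisfy (b).

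Let $\mu_e=\OPT([1,e])-\OPT([1,e-1])\ge0$. Solutions inside disjoint intervals can be united. Therefore $\mu(I)\ge\OPT(I)$ for every interval $I$, while $\mu([n])=\OPT$. Define
$$z=\eps^2y+\frac{\eps}{C}\,\mu,\qquad P(S)=\max\{d(S),z(S)\},\qquad U=\{i\in W:z(S_i)\le v_i\}.$$
The maximum of two price functions is a price function. Part (c) follows from $P\ge z$. Part (b) passes from $d,W$ to $P,U$, because $P\ge d$, $P\ge z$ and $z$ is monotone. For $i\in U$ we have $1\le d(S_i)\le P(S_i)\le v_i$. Finally, by Lemma~\ref{lem:dual},
$$\sum_{i\in W\setminus U}d(S_i)\le\sum_{i\in W}z(S_i)\le\sum_ec_ez_e\le2\eps\,\OPT ,$$
which proves (a). \qed
\end{proof}

Let $L=\eps^{-5/\eps}$. For a \textit{shift} $s\in\{0,\dots,1/\eps-1\}$ define $T_k=\eps^{5s+3}L^k$ for $k\ge0$. Let $\kappa$ be the least $k\ge1$ with $\eps^2T_k\ge\max_iv_i$. An agent $i\in U$ is in \textit{band} $k\in\{1,\dots,\kappa\}$ if
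$$T_{k-1}/\eps^3\le P(S_i)\le\eps^2T_k .$$
We choose nested sets $\{0,\dots,n+1\}=Z_0\supseteq Z_1\supseteq\dots\supseteq Z_\kappa\supseteq\{0,n+1\}$. Write $(g,g')$ for the set of items strictly between $g$ and $g'$. If $g,g'$ are consecutive elements of $Z_k$, we call this set a \textit{$k$-block}. An agent of band $k$ is \textit{good} if her request avoids $Z_k$.

\begin{lem}\label{lem:blocks}
The shift and the sets $Z_k$ can be chosen so that every $k$-block $I$ has $P(I)\le T_k$, and the sum of $P(S_i)$ over the good agents is at least $(1-5\eps)\OPT$.
\end{lem}
\begin{proof}
Give each $i\in U$ the weight $P(S_i)$. An agent in no band has her weight in an open interval $(\eps^{5s+5}L^k,\eps^{5s}L^k)$. These intervals are disjoint for different pairs $(s,k)$. Fix a shift for which such agents carry at most an $\eps$ fraction of the weight.

The $0$-blocks are empty. Given $Z_{k-1}$, put $\theta=\eps T_k/2$ and $g_0=0$. As long as $g_r\le n$, let $g_{r+1}$ be the largest $g\in Z_{k-1}$ with $g>g_r$ and $P((g_r,g))\le\theta$. Such a $g$ exists because $T_{k-1}\le\theta$. For a residue $\rho$ modulo $1/\eps$, let $Z_k$ consist of $0$, $n+1$, all $g_r$ with $r\equiv\rho$, and all items $g_r$ with $P(\{g_r\})>\theta$. A $k$-block is then a union of at most $2/\eps$ sets of price at most $\theta$, so its price is at most $T_k$.

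An agent $i$ of band $k$ has $P(S_i)\le\theta$. So $S_i$ contains no item of price above $\theta$. It also cannot contain $g_r,g_{r+1},g_{r+2}$, by the maximality of $g_{r+1}$. Hence $S_i$ meets $Z_k$ for at most two residues. Choose $\rho$ so that at most a $2\eps$ fraction of the weight of band $k$ is lost. The good agents then have weight at least $(1-2\eps)(1-\eps)(1-2\eps)\OPT$. \qed
\end{proof}

\subsection{Construction of the Table}

\begin{defn}
A $(k,I,h)$-solution is a winner multi envy free allocation/pricing whose winners are inside $I$, whose prices are at most $T_k$, and whose ordinary winners fit $c^{(h)}$.
\end{defn}

For a given shift, Algorithm~\ref{alg} stores one $(k,I,h)$-solution for every $0\le k\le\kappa$, every interval $I$ and every $0\le h\le C$. We denote its revenue by $F_k(I,h)$. Since $c^{(h)}=0$ for all $h\ge C$, any argument $h>C$ is read as $C$.

\begin{algorithm}[ht]
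If $k=0$ or $I=\emptyset$, store the empty solution. Process the other triples by increasing $k$, then $|I|$, then $h$, and store the most profitable of the following.
\begin{enumerate}
\item The stored $(k-1,I,h)$-solution.
\item For each split of $I$ into two nonempty intervals $I_1,I_2$, the union of the stored $(k,I_1,h)$- and $(k,I_2,h)$-solutions.
\item If $h\ge1$, the stored $(k,I,h-1)$-solution, after deleting a minimal set of its ordinary winners that covers all items used by its ordinary winners.
\item For each realizable pattern (Section~\ref{sec:patterns}), the solution obtained from one cutting that realizes it.
\end{enumerate}
\caption{Filling the table for one shift}
\label{alg}
\end{algorithm}

Options 1 and 2 give $(k,I,h)$-solutions. Because of option 2, $F_k(\cdot,h)$ is superadditive and monotone under inclusion. Option 3 lowers every positive ordinary load by at least one, so it also gives a $(k,I,h)$-solution. A minimal cover by intervals has load at most $2$, and an ordinary agent $i$ pays at most $y(S_i)$. Hence for all $h\ge0$,
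\begin{equation}\label{eq:thin}
F_k(I,h+1)\ge F_k(I,h)-2y(I).
\end{equation}

\subsection{Patterns}\label{sec:patterns}

Fix $(k,I,h)$ with $k\ge1$, and put $u=T_{k-1}$, so that $T_k=Lu$. A \textit{candidate} is an agent $i$ inside $I$ with $v_i\ge u/\eps^3$. Her \textit{grade} is $w_i=\min(\lfloor v_i/u\rfloor,L+1)$, which is at least $\eps^{-3}$. Her \textit{type} consists of her grade and of whether she is free or ordinary. There are at most $2L$ types. Because of the rounding, distinct valuations of candidates differ by at least $u/\eps^2$. So two candidates of the same grade $w\le L$ have the same valuation.

We encode the candidates in a word. For each item $e\in I$, from left to right, we write
\begin{itemize}
\item an opening bracket for each candidate whose first item is $e$, by decreasing index;
\item the letter $e$;
\item a closing bracket for each candidate whose last item is $e$, by increasing index.
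\end{itemize}
The letters between the brackets of $i$ are exactly the items of $S_i$. If both brackets of $j$ lie strictly between those of $i$, then $j\prec i$.

A \textit{cutting} is a sequence of integers $0=x_0\le x_1\le\dots\le x_M$, where $x_M$ is the length of the word. \textit{Slot} $a$ consists of the positions $x_{a-1}+1,\dots,x_a$. The \textit{span} $J_i\subseteq[M]$ of a candidate is the interval from the slot of her opening bracket to the slot of her closing bracket. A family of nonempty intervals of $[M]$ is \textit{down-closed} if it contains all nonempty subintervals of its members.

\begin{defn}\label{def:pattern}
A pattern consists of the following.
\begin{enumerate}
\item A number $M\le13CL$ and a set $\Gamma\subseteq[M]$ of gates. A maximal interval of $[M]\setminus\Gamma$ is called a run.
\item A function $q$ from the nonempty intervals of $[M]$ to $\{0,\dots,L\}$, such that $q(J)\le\sum_{J'\in\mathcal X}q(J')$ for every family $\mathcal X$ of intervals whose union contains $J\cap\Gamma$. In particular $q$ is monotone, and it is zero on intervals without gates.
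\item For each type $\tau$, a down-closed family $\D_\tau$ on which $q$ is at most the grade of $\tau$.
\item Nonnegative integers $\alpha_{\tau,t}(a)$ and $\beta_{\tau,t}(a)$, for all types $\tau$, all $0\le t\le L$ and all $a\in[M]$, with total sum at most $2CL$.
\item A nonnegative integer $f_B$ for each run $B$, with total sum at most $CL/\eps$.
\end{enumerate}
The value of the pattern is $u\sum_{\tau,t,a}t\,\alpha_{\tau,t}(a)+u\sum_Bf_B$.
\end{defn}

Given a pattern and a cutting, a candidate $i$ of type $\tau$ is \textit{listed} if $J_i\in\D_\tau$. She is \textit{served} if she is listed and $q(J_i)\ge1$. For an interval $[a,b]$ of slots define
$$\ell([a,b])=\sum_{\tau\text{ ordinary}}\ \sum_{t\ge1}\Big(\sum_{a'\le b}\alpha_{\tau,t}(a')-\sum_{b'<a}\beta_{\tau,t}(b')\Big),$$
and write $\ell(a)$ for $\ell([a,a])$. These numbers depend only on the pattern. The cutting \textit{realizes} the pattern if the following hold.
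\begin{itemize}
\item[(R1)] Every gate slot consists of a single letter.
\item[(R2)] Among the listed candidates $i$ of type $\tau$ with $q(J_i)=t$, exactly $\alpha_{\tau,t}(a)$ open in slot $a$ and exactly $\beta_{\tau,t}(a)$ close in slot $a$, for all $\tau,t,a$.
\item[(R3)] If $\ell(a)>0$, then every letter $e$ in slot $a$ has $c_e\ge h+\ell(a)$.
\item[(R4)] Every run $B$ has $F_{k-1}(I_B,h+\ell(B))\ge uf_B$, where $I_B$ is the interval of items whose letters lie in $B$.
\end{itemize}
Under (R2), $\ell(J)$ is the number of ordinary served candidates whose spans meet $J$. Patterns in which some $\ell(J)$ is negative are therefore discarded.

\begin{lem}\label{lem:sound}
A cutting that realizes a pattern yields a $(k,I,h)$-solution whose revenue is at least the value of the pattern.
\end{lem}
\begin{proof}
Charge each served candidate $i$ the price $u\,q(J_i)$, which is at most $\min(v_i,T_k)$. For each run $B$ add the stored $(k-1,I_B,h+\ell(B))$-solution. By (R1), the item of a gate belongs to $S_i$ exactly when the gate belongs to $J_i$. Every served candidate requests the item of some gate, and no winner of a run does. So no agent is used twice, and (R2) and (R4) give the bound on the revenue.

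Next we check envy. In any cover of the request of a served candidate, the items of the gates are covered by served candidates. By part 2 of Definition~\ref{def:pattern}, these together pay at least her price. A winner of a run pays at most $u$, so she does not envy a cover that includes a served candidate. In any other cover, the winners of her own run already cover her request, and she does not envy them.

Finally, consider an item $e$ in slot $a$. At most $\ell(a)$ ordinary served candidates use it. If no ordinary winner of a run uses $e$, then (R3) shows that the ordinary load is at most $c^{(h)}_e$. Otherwise $a$ lies in a run $B$, and at most $c_e-h-\ell(B)$ ordinary winners of that run use $e$. Since $\ell(a)\le\ell(B)$, the same bound holds. \qed
\end{proof}

\begin{lem}\label{lem:find}
There are $2^{O(CL^3)}$ patterns, and they can be enumerated within this time. For each of them, one can find a realizing cutting, or decide that there is none, in time polynomial in $N$, $C$ and $L$.
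\end{lem}
\begin{proof}
Let $\D$ be down-closed. For $1\le a\le M+1$ let $\pi(a)$ be the largest $b$ with $[a,b]\in\D$, or $a-1$ if there is none. Put $\pi(0)=0$. Then $\pi$ is nondecreasing, and the pairs $(a,b)$ with $\pi(a-1)\le b\le\pi(a)$ form a monotone lattice path from $(1,0)$ to $(M+1,M)$. We call it the \textit{boundary} of $\D$. It determines $\D$, so there are at most $4^M$ down-closed families.

The function $q$ is determined by the down-closed families $\{J:q(J)\le t\}$. Hence parts 1--3 of a pattern allow $2^{O(LM)}$ choices. The condition on $q$ can be tested by shortest paths. Parts 4 and 5 form a nonnegative integer vector with $O(L^2M)$ coordinates and sum $O(CL/\eps)$. There are at most $2^{a+b}$ such vectors with $a$ coordinates and sum at most $b$. This proves the first claim.

Call a constraint on the cutting \textit{simple} if it has the form $\phi(x_a,x_b)\le r$ or $\phi(x_a,x_b)\ge r$, where $\phi$ is nonincreasing in its first argument and nondecreasing in its second. One such $\phi$ is the difference $x'-x$. Another is any quantity attached to the segment $x+1,\dots,x'$ of the word that cannot decrease when the segment grows. Here the segment is empty if $x'\le x$.

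Let each $x_a$ range from $0$ to the length of the word. The definition of a cutting then consists of simple constraints. So do (R1) and (R3), which bound the length of a slot and the number of letters of a given kind in it. Condition (R4) is simple because $F_{k-1}$ is monotone under inclusion.

We turn to (R2). Fix $\tau$ and $t$, and let $\D=\{J\in\D_\tau:q(J)\le t\}$. Condition (R2) is equivalent to prescribing, for all $\tau$ and $t$, how many candidates of type $\tau$ with span in $\D$ open in each slot and how many close in each slot. Let $\Lambda(a,b)$ be the number of \emph{all} candidates of type $\tau$ whose spans lie in $[a,b]$, which is $0$ if $b<a$. Follow $\Lambda$ along the boundary of $\D$, starting from $\Lambda(1,0)=0$.
\begin{itemize}
\item A step from $(a,b-1)$ to $(a,b)$ has $\pi(a-1)<b\le\pi(a)$. So a span $[a',b]$ lies in $\D$ exactly when $a'\ge a$. Thus $\Lambda$ rises by the number of candidates of type $\tau$ with span in $\D$ that close in slot $b$.
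\item In a step from $(a,\pi(a))$ to $(a+1,\pi(a))$, the value of $\Lambda$ falls by the number of such candidates that open in slot $a$.
\end{itemize}
Prescribing these numbers is therefore the same as prescribing $\Lambda$ at every point of the boundary. Now $\Lambda(a,b)$ counts the bracket pairs of type $\tau$ in the segment $x_{a-1}+1,\dots,x_b$. Fixing its value amounts to two simple constraints.

It remains to solve a system of simple constraints, which we do as in~\cite{JC95}. Repeatedly delete a value from the range of a variable if, in some constraint, no remaining value of the other variable is compatible with it. This takes polynomial time and destroys no solution. If no range becomes empty, give every variable its least remaining value. To see that this works, consider a constraint whose two variables have least values $x$ and $x'$. It is satisfied by some pairs $(\eta,x')$ and $(x,\eta')$ with $\eta\ge x$ and $\eta'\ge x'$. Since $\phi(\eta,x')\le\phi(x,x')\le\phi(x,\eta')$, it is satisfied by $(x,x')$. \qed
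\end{proof}

\subsection{The Revenue of the Table}

Fix the shift and the sets $Z_k$ of Lemma~\ref{lem:blocks}. Let $G_k(I)$ be the sum of $P(S_i)$ over the good agents inside $I$ whose band is at most $k$.

\begin{lem}\label{lem:complete}
Let $I$ be the set of items strictly between two elements of $Z_k$. If the ordinary agents of $U$ inside $I$ fit $c^{(h)}$, then $F_k(I,h)\ge(1-6\eps)G_k(I)$.
\end{lem}
\begin{proof}
We use induction on $k$. The case $k=0$ is trivial, so let $k\ge1$. We may assume $h\le C$. The good agents of bands at most $k$ avoid $Z_k$. By option 2 of the algorithm we may therefore assume that $I$ is a nonempty $k$-block. Then $P(I)\le Lu$, and Lemma~\ref{lem:ref}(c) gives
\begin{equation}\label{eq:small}
\OPT(I)\le CLu/\eps .
\end{equation}

Let $A$ be the set of candidates that belong to $U$. Selling to all of them at the common price $u/\eps^3$ is feasible and winner multi envy free. So (\ref{eq:small}) implies $|A|\le CL$. Let $A'$ consist of the members of $A$ whose requests meet $Z_{k-1}$. Every good agent $i$ of band $k$ inside $I$ belongs to $A'$, because $v_i\ge P(S_i)\ge u/\eps^3$ while a $(k-1)$-block has price at most $u$. If $A'$ is empty, option 1 and the induction hypothesis finish the proof. Otherwise we construct a pattern together with a cutting that realizes it.

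\medskip
\noindent\textit{The cutting.} For each $j\in A'$, mark the first and the last element of $S_j\cap Z_{k-1}$. Also mark the last element of $Z_{k-1}$ before $S_j$ and the first one after $S_j$, if they lie in $I$. Give a slot of its own to every marked letter and to every bracket of a member of $A$. The maximal stretches that remain form the other slots. Then $M\le12|A|+1\le13CL$. Let $\Gamma$ be the set of slots of marked letters, so that (R1) holds. There are at most $4|A'|+1\le5|A'|$ runs.

\medskip
\noindent\textit{The prices.} Let $q(J)$ be the smaller of $L$ and
$$\min\Big\{\sum_{j\in X}w_j: X\subseteq A',\ J\cap\Gamma\subseteq\bigcup_{j\in X}J_j\Big\}.$$
This function satisfies part 2 of Definition~\ref{def:pattern}. We have $\eps^{-3}\le q(J_i)\le w_i$ for $i\in A'$, and $q(J_i)=0$ for $i\in A\setminus A'$. We claim that
\begin{equation}\label{eq:price}
P(S_i)\le(1+3\eps^3)\,u\,q(J_i)\qquad\text{for all } i\in A'.
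\end{equation}
If $q(J_i)=L$, this follows from $P(I)\le Lu$. Otherwise let $X$ attain the minimum. Each $j\in X$ then has $w_j<L$, and so $P(S_j)\le v_j\le(w_j+1)u$.

The set $X$ covers all of $S_i\cap Z_{k-1}$. Indeed, the first uncovered element would be either the first element of $S_i\cap Z_{k-1}$, or the first element of $Z_{k-1}$ after $S_j$ for some $j\in X$. In both cases it is marked, and so it is covered. Consequently $S_i$ is contained in the union of the sets $S_j$, $j\in X$, once each of them is extended by one $(k-1)$-block at each end. This gives $P(S_i)\le\sum_{j\in X}(w_j+3)u$. As $w_j\ge\eps^{-3}$, we obtain (\ref{eq:price}).

\medskip
\noindent\textit{The listed candidates.} Let $\D_\tau$ consist of the nonempty subintervals of the spans of the members of $A$ of type $\tau$. Part 3 of Definition~\ref{def:pattern} holds because $q$ is monotone. We claim that the listed candidates are exactly the members of $A$. Let $j\ne i$ be candidates of the same type, with $i\in A$ and $J_j\subseteq J_i$. The brackets of $i$ are alone in their slots, so $j\prec i$. If their grade is at most $L$, then $v_j=v_i$. If it is $L+1$, then $v_j>Lu\ge P(S_j)$. In both cases Lemma~\ref{lem:ref}(b) gives $j\in U$, as claimed.

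It follows that the served candidates are the members of $A'$. Define $\alpha$ and $\beta$ by (R2). Their total sum is $2|A|\le2CL$. If slot $a$ contains a letter $e$, then every $i\in A$ with $a\in J_i$ requests $e$. Hence $\ell(a)\le c^{(h)}_e$, which gives (R3).

\medskip
\noindent\textit{The runs.} Let $B$ be a run. Then $I_B=(g,g')$, where each of $g,g'$ is a marked item or one of the two elements of $Z_k$ that bound $I$. In particular $g,g'\in Z_{k-1}$. Write $\ell(B)=\ell'+\Delta_B$, where $\ell'$ counts the ordinary members of $A'$ who request both $g$ and $g'$. These agents use every item of $I_B$ and are not inside $I_B$. So the ordinary agents of $U$ inside $I_B$ fit $c^{(h+\ell')}$, and by induction
$$F_{k-1}(I_B,h+\ell')\ge(1-6\eps)G_{k-1}(I_B).$$

An agent $j$ counted by $\Delta_B$ has a span that meets both $B$ and $\Gamma$. So she requests exactly one of $g,g'$, say $g$. The last element of $S_j\cap Z_{k-1}$ is marked, and hence equals $g$. The next element of $Z_{k-1}$ is marked or bounds $I$, and hence equals $g'$. Thus if $\Delta_B>0$, then $I_B$ is a single $(k-1)$-block, and $y(I_B)\le u/\eps^2$ by Lemma~\ref{lem:ref}(c). Applying (\ref{eq:thin}) $\Delta_B$ times, we get in all cases
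$$F_{k-1}(I_B,h+\ell(B))\ge\Phi_B:=\max\big\{0,\ (1-6\eps)G_{k-1}(I_B)-2\Delta_Bu/\eps^2\big\}.$$
Put $f_B=\lfloor\Phi_B/u\rfloor$, so that (R4) holds. The good agents of bands below $k$ avoid the marked items. Therefore $\sum_BG_{k-1}(I_B)=G_{k-1}(I)$, which is at most $\OPT(I)$ by Observation~\ref{obs}. Now (\ref{eq:small}) gives $\sum_Bf_B\le CL/\eps$.

\medskip
\noindent\textit{The value.} We have constructed a realizable pattern. The algorithm may find a different cutting for it, but by Lemma~\ref{lem:sound} the entry $F_k(I,h)$ is at least its value. An agent is counted by $\Delta_B$ only if one of her brackets lies in $B$, so $\sum_B\Delta_B\le2|A'|$. The rounding of $\Phi_B$ loses at most $u$ per run. Hence
$$F_k(I,h)\ge(1-6\eps)G_{k-1}(I)+u\sum_{i\in A'}\big(q(J_i)-4\eps^{-2}-5\big).$$
For $i\in A'$ we have $4\eps^{-2}+5\le5\eps^{-2}\le5\eps\,q(J_i)$. By (\ref{eq:price}), agent $i$ contributes at least $\frac{1-5\eps}{1+3\eps^3}P(S_i)\ge(1-6\eps)P(S_i)$ to the right side. Since $A'$ contains all good agents of band $k$ inside $I$, the lemma follows. \qed
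\end{proof}

We run Algorithm~\ref{alg} for all $1/\eps$ shifts and take the best stored $(\kappa,[n],0)$-solution. By Lemmas~\ref{lem:blocks} and~\ref{lem:complete} its revenue is at least $(1-6\eps)(1-5\eps)\OPT$. Lemma~\ref{lem:dual} makes it feasible and keeps a $1-\eps$ fraction of this revenue. We then restore the original valuations, which cannot decrease $R$, and apply Lemma~\ref{lem:repair}. The result is feasible and multi envy free. Counting the initial rounding, it earns at least $1-13\eps$ times the original optimum.

Each table has $O(\kappa n^2C)$ entries, and $\kappa=O(N)$. All numbers have length polynomial in $N$ and $1/\eps$. By Lemma~\ref{lem:find} an entry takes time $2^{O(CL^3)}N^{O(1)}$, where $L^3=(1/\eps)^{15/\eps}$. Rescaling $\eps$ by a constant factor proves Theorem~\ref{thm:scheme}.

\begin{cor}\label{cor:log}
For every constant $a$, the multi envy free highway problem has a PTAS on the instances in which every request contains an item of capacity at most $a\log N$. The other capacities may be arbitrary.
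\end{cor}
\begin{proof}
Call an item narrow if its capacity is at most $a\log N$. A request that contains $e$ also contains the nearest narrow item at or before $e$, or the nearest one at or after $e$. So every feasible set has load at most $2a\log N$. Truncating the capacities at this value does not change the feasible sets, and Theorem~\ref{thm:scheme} applies. \qed
\end{proof}

\section{Hardness of Fully Polynomial Schemes}

We use two known facts about deciding whether a graph on $\nu$ vertices has a clique of size $K$. The problem is $\mathrm{W}[1]$-hard in $K$~\cite{DF95}. Under ETH it cannot be solved in time $f(K)\nu^{o(K)}$ for any computable $f$~\cite{CHKX06}.

\begin{thm}\label{thm:hard}
Computing $\OPT$ for the multi envy free highway problem is strongly NP-hard. It is $\mathrm{W}[1]$-hard in $C$, even with polynomially bounded valuations. Moreover, for every computable $f$:
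\begin{enumerate}
\item Unless $\mathrm{FPT}=\mathrm{W}[1]$, no approximation scheme runs in time $f(C)(N/\eps)^{O(1)}$. Under the same assumption, if $g$ is computable, nondecreasing and unbounded, there is no FPTAS for the instances with $C\le g(m)$.
\item Under ETH, no approximation scheme runs in time $f(C)(N/\eps)^{o(C^2)}$.
\end{enumerate}
\end{thm}

Let $H$ be a graph on $[\nu]$ with at least one edge, and let $2\le K\le\nu$. We build an instance with capacities $O(\sqrt K)$. The square root comes from the fact that a long request can be undercut along many routes. With $k$ long requests and $k$ routes for each, capacity $O(k)$ suffices to enforce $k^2$ comparisons at once.

\subsection{Construction of the Instance}

\noindent{\bf Rounds.} Let $k=\max(4,\lceil\sqrt{2K}\rceil)$ and $\sigma=\nu+1$. Take $k^2$ \textit{tokens}, of which $2K$ are named $\gamma_s,\bar\gamma_s$ for $s\in[K]$. In each round $r=0,\dots,r^*$, where $r^*=K(K-1)$, we divide the tokens into $k$ groups $(r,1),\dots,(r,k)$ of size $k$. Each group of round $r$ must share exactly one token with each group of round $r+1$. Equivalently, each old group sends its tokens bijectively to the new groups.

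Any four tokens can be brought together in two rounds: first send them to four different groups, and then send all of them to the first group. In this way we give each pair $s<s'$ its own round in which $\gamma_s,\bar\gamma_s,\gamma_{s'},\bar\gamma_{s'}$ lie in one group. We say that this round \textit{tests} the pair.

\medskip
\noindent{\bf Tracks and stations.} There is a \textit{track} $X_{r,a}$ for every group $(r,a)$, and a second track $E_{r,a}$ if $r<r^*$. We lay out \textit{stations} from left to right in phases $0,\dots,r^*$. Phase $r$ goes through the tokens group by group. For each token it has a \textit{read} station followed by a \textit{write} station. The four tokens of a test come consecutively, in the order given above.

Each station has an integer \textit{base point} $p$. Consider a token of group $(r,a)$ in phase $r$.
\begin{itemize}
\item At its write station, track $X_{r,a}$ owns the point $p+\lambda$, with label $\lambda$, for each $\lambda\in[\nu]$. If $r<r^*$ and the token moves on to group $(r+1,b)$, then $X_{r+1,b}$ owns $p$.
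\item At its read station, track $X_{r,a}$ owns the point $p+\sigma-\lambda$, with label $\lambda$, for each $\lambda\in[\nu]$. If $r>0$ and the token came from group $(r-1,b)$, then $E_{r-1,b}$ owns $p$.
\end{itemize}
Every track also gets a private station just before the first phase in which it owns a point, and another just after the last such phase. It owns the base points of these two stations, which we call its \textit{source} and \textit{sink}. Between two phases, sinks come before sources. The base points of successive stations are $0,2\sigma,4\sigma,\dots$, and $n$ is the last of them. Thus owned points of different stations are more than $\sigma$ apart, and no point has two owners.

\medskip
\noindent{\bf Agents.} Write $(p,p']$ for the items $p+1,\dots,p'$. Take a track, two consecutive stations among those at which it owns points, and one of its points $p,p'$ at each of them. We create a \textit{track agent} who requests $(p,p']$ with valuation $p'-p$. For $X_{r,a}$ in phase $r$, we keep only the agents that obey these rules:
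\begin{itemize}
\item From the read station to the write station of a token, the two labels are equal.
\item In a test of $s<s'$, from the write station of $\gamma_s$ to the read station of $\bar\gamma_s$, the labels add up to $\sigma$. The same holds for $s'$.
\item In this test, from label $\lambda$ at the write station of $\bar\gamma_s$ to label $\lambda'$ at the read station of $\gamma_{s'}$, the vertices $\sigma-\lambda$ and $\lambda'$ are adjacent in $H$.
\end{itemize}
For every group $(r,a)$ with $r<r^*$ there is also a \textit{guard}. She requests the items from the source of $X_{r,a}$ to the sink of $E_{r,a}$. Her valuation is the number of these items plus $\sigma$.

The capacity of an item is the number of guards who request it plus the number of tracks that have it between source and sink. Each of these numbers is at most $3k$, so we can take $C=6k$. Finally let $R^*=\sum_ec_e+\sigma kr^*$. The size of the instance, its valuations and $R^*$ are all polynomial in $\nu$.

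\subsection{Correctness of the Reduction}

\begin{lem}\label{lem:clique}
We have $\OPT\le R^*$, with equality if and only if $H$ has a clique of size $K$.
\end{lem}
\begin{proof}
There are $kr^*$ guards, so every feasible $W$ has $R(W)\le\sum_{i\in W}v_i\le R^*$. Equality holds throughout exactly when all guards win, all items are sold out, and $d_W(S_i)=v_i$ for every winner.

Suppose that the first two conditions hold. At each point, the number of winning track agents that start there minus the number that end there is $1$ at a source, $-1$ at a sink and $0$ elsewhere. Tracks have no common points. So the winners of each track form a unit flow in an acyclic graph, which is a single path from source to sink. Conversely, any choice of such paths, together with all guards, sells out all items. A choice of paths is the same as a choice of labels $\lambda_r(\gamma)\in[\nu]$, one for each token $\gamma$ and round $r$, that obeys the rules of the tests.

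Fix such a choice. Every valuation is at least the length of the request, so every winning track agent has $d_W(S_i)=v_i$. Consider the guard of $(r,a)$, with request $(p,p']$. A cover that uses a guard has total valuation at least $p'-p+\sigma$. A minimal cover by track agents, ordered from left to right as $(p_1,p_1'],\dots,(p_t,p_t']$, has total valuation
$$(p'-p)+(p-p_1)+\sum_{j<t}(p'_j-p_{j+1})+(p'_t-p'),$$
and all these terms are nonnegative.

Suppose that this total is below $p'-p+\sigma$. Then each term after the first is the difference of two points of one station. In particular $p_1=p$ and $p'_t=p'$, so the cover starts on $X_{r,a}$ and ends on $E_{r,a}$. It can change tracks only by stepping back from a labelled point to the base point of the same station. Such a step leads from some $X_{r',\cdot}$ to $X_{r'+1,\cdot}$ at a write station, or to $E_{r'-1,\cdot}$ at a read station. No step leaves an $E$-track. So the cover follows the route
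$$X_{r,a}\to X_{r+1,b}\to E_{r,a}$$
for some $b$. Both changes take place at stations of the unique token $\gamma$ shared by $(r,a)$ and $(r+1,b)$. For every $b$ this route does give a cover, and its total valuation is
$$p'-p+\lambda_r(\gamma)+\sigma-\lambda_{r+1}(\gamma).$$
Hence all guards satisfy $d_W(S_i)=v_i$ if and only if the label of every token is nonincreasing in $r$.

If $h_1,\dots,h_K$ form a clique, give $\gamma_s$ the label $h_s$ and $\bar\gamma_s$ the label $\sigma-h_s$ in all rounds, and give the other tokens the label $1$. This earns $R^*$. Conversely, suppose that $R^*$ is earned. In every round that tests a pair containing $s$, the labels of $\gamma_s$ and $\bar\gamma_s$ add up to $\sigma$. Both are nonincreasing, so $\gamma_s$ has the same label $h_s$ in all these rounds. The tests show that $h_1,\dots,h_K$ are pairwise adjacent. \qed
\end{proof}

The reduction takes polynomial time and has $C^2=O(K)$. So Lemma~\ref{lem:clique} gives strong NP-hardness and $\mathrm{W}[1]$-hardness. By Lemma~\ref{lem:repair}, $\OPT$ is an integer. For $\eps=1/(2R^*)$, a $(1-\eps)$-approximation therefore earns more than $R^*-1$ exactly when the clique exists. Here $N/\eps=\nu^{O(1)}$. The two running times in the theorem would thus decide the clique problem in time $f'(K)\nu^{O(1)}$ and $f'(K)\nu^{o(K)}$ respectively, for a computable $f'$.

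For the claim about $g$, append an item of capacity $0$, and add agents of valuation $1$ who request it until $g(m)\ge6k$. This does not change $\OPT$, and the number of new agents is bounded by a computable function of $K$. An FPTAS for these instances would again decide the clique problem in time $f'(K)\nu^{O(1)}$. This proves Theorem~\ref{thm:hard}.

\end{document}
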